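# Exact Stochastic Complexity of Maximum Likelihood Histograms for Smooth Positive Densities, and Testing of Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian (2010) bounded the two-part and predictive description lengths of a sample under a histogram whose break points maximize the likelihood. We replace these bounds by exact almost sure expansions, with no assumption on the selected bin widths. We assume a density on $[0,1]$ that is bounded away from zero and has a square integrable derivative, a sample of size $n$ recorded in $N\le n/(\log n)^3$ equal cells, and a number of bins $m$ with $1\ll m\ll N$. If $N=n^{\beta+o(1)}$ with $1/3<\beta<1$, the shortest predictive length exceeds the Shannon complexity by $(c+o(1))n^{1/3}(\log n)^{2/3}$. The constant $c$ is explicit, and its form changes at $\beta=2/3$ and at $\beta\approx0.953$. For samples of comparable sizes, the associated test of homogeneity has type I error tending to zero whenever $N\le n^{1-\varepsilon}$. For the above range of $\beta$ we also find its exact detection threshold near a non-uniform density.

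**Mathematics Subject Classifications:** 62G07, 62G10, 62G20, 62B10

**Key Words and Phrases:** Irregular histogram, Minimum description length, Quantization, Stochastic complexity, Test of homogeneity

## 1. Introduction

A continuous signal must be quantized before it can be stored or transmitted, and the quantizer is often designed from the signal itself. Its cells and their frequencies form a histogram. The minimum description length principle [11] compares histograms by the lengths of the descriptions of the data that they provide. One then wants to know how much longer the best description is than it would be if the source density were known.

For bins of equal width this question was studied by Hall and Hannan [3] and answered by Yu and Speed [17] through a uniform almost sure expansion. Qian [8] allowed unequal widths. For each number $m$ of bins he chose the break points by maximum likelihood, and he then chose $m$ by description length. Assuming that the selected widths lie between $b_1m^{-\alpha_1}$ and $b_2m^{-\alpha_2}$, he placed the excess length between quantities of orders $-(m^{\alpha_1}+m\log m)$ and $nm^{-2\alpha_2}+m\log n$. These bounds leave even its sign open. When $\alpha_1=\alpha_2=1$ his result is sharper, but the leading constant is only located in an interval.

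Other codes for irregular histograms appear in [12, 5, 18]. Penalties and convergence rates for the selected density estimate are given in [13, 15, 7], and Kogure [4] found the smallest asymptotic mean integrated squared error over nonrandom partitions. To our knowledge, exact description lengths under maximum likelihood break points have not been published.

The difficulty is that the partition depends on the data. The estimates in [8] treat the bin counts as those of a fixed partition, but the dependence can contribute to the leading term. Once $m$ is large enough, the likelihood spends up to half of the bins on narrow spikes of noise.

Section 2 gives the exact division of the bins between signal and noise, the resulting expansions, and their minima over $m$. Throughout, the density is bounded away from zero and has a square integrable derivative, and the data are recorded in at most $n/(\log n)^3$ cells. Finer recording is not treated.

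Section 3 concerns the test of homogeneity of [9, 8]. Under the null hypothesis, Theorem 5 of [8] says only that the test statistic is $o(n)$, which does not determine the decision. For samples of comparable sizes recorded in at most $n^{1-\varepsilon}$ cells, we prove that the type I error vanishes. When there are also many more than $(n/\log n)^{1/3}$ cells, we find the detection threshold near a non-uniform density. The proofs are in Section 4.

## 2. Description Lengths under Optimal Quantization

Let $X^n=(X_1,\dots,X_n)$ be a random sample from a density $f$ on $[0,1]$, and write $f^n(X^n)=\prod_if(X_i)$. Logarithms are natural, and
$$\ell=\log n,\qquad a_n=n^{1/3}\ell^{2/3}.$$
The data are recorded to precision $1/N$, where $N=N_n$ is an integer. Thus we know which of $N$ equal *cells* contains each observation. A *lattice partition* is a partition of $[0,1]$ into intervals, called *bins*, whose break points are multiples of $1/N$. We assume:

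**(A1)** $0<c_1\le f\le c_2<\infty$;

**(A2)** $f$ is absolutely continuous and $f'\in L^2[0,1]$;

**(A3)** $N\le n/\ell^3$.

For a partition $\Pi$ with bins $I_1,\dots,I_m$, widths $r_j$ and counts $\nu_j$, the log-likelihood and the predictive density of [8] are
$$L_1(\Pi)=\sum_{j=1}^m(\nu_j+1)\log\frac{\nu_j+1}{(n+m)r_j},\qquad \tilde f(X^n;\Pi)=\frac{(m-1)!}{(n+m-1)!}\prod_{j=1}^m\frac{\nu_j!}{r_j^{\nu_j}}.$$
Let $\Pi_m$ be any maximizer of $L_1$ among lattice partitions with $m$ bins. The candidate break points in [8] are the end points of the occupied cells. This gives the same search, except on the event that some cell is empty, which has probability at most $Ne^{-c_1\ell^3}$.

The parameter cost $L_2(\Pi)$ may be any function, not depending on $n$, with $0<L_2(\Pi)\le C\log(2m)$. The cost in equation (14) of [8], with a fixed truncation precision $\delta$, has this property, because the rounded width deviations there sum to at most $4/\delta$. Such a cost does not identify the break points exactly, so the lengths below need not obey Kraft's inequality.

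The excesses of the two-part and predictive lengths over the Shannon complexity $-\log f^n(X^n)$ are
$$\begin{aligned}R_1(m)&=-L_1(\Pi_m)+L_2(\Pi_m)+\log f^n(X^n),\\ R_2(m)&=-\log\tilde f(X^n;\Pi_m)+L_2(\Pi_m)+\log f^n(X^n).\end{aligned}$$
Put
$$J=J(f)=\int_0^1\Big(\frac{f'^2}{f}\Big)^{1/3},\qquad D=\frac{J^3}{24},\qquad \Lambda=\log\frac Nm .$$
Then $J=0$ only for the uniform density. The convex function
$$F(M)=\frac{Dn}{M^2}-(m-M)\Lambda,\qquad \frac m2\le M\le m,$$
is minimized at
$$M_m=\operatorname{median}\Big\{\frac m2,\ \Big(\frac{2Dn}{\Lambda}\Big)^{1/3},\ m\Big\}.$$
Here $M$ represents the number of bins that approximate $f$. Each remaining bin isolates a spike and gains $\Lambda$.

Let $\omega_n\to\infty$ be any sequence. We first compare the two descriptions with each other.

**Theorem 1.** *Assume (A1)–(A3) and $J>0$. Uniformly in $\omega_n\le m\le N/\omega_n$,*
$$R_2(m)-R_1(m)=\frac m2\log\frac nm+\frac12(m-M_m)\Lambda+o(m\log n)\quad\text{a.s.}$$

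The main result gives each length separately.

**Theorem 2.** *Assume (A1)–(A3). Uniformly in $\omega_n\le m\le N/\omega_n$, almost surely,*
$$R_1(m)=\frac{Dn}{M_m^2}-(m-M_m)\Lambda+o(nm^{-2}+m\log n),\tag{1}$$
$$R_2(m)=\frac{Dn}{M_m^2}+\frac m2\log\frac nm-\frac12(m-M_m)\Lambda+o(nm^{-2}+m\log n).\tag{2}$$

To minimize over $m$ we use the following condition, which implies (A3) for large $n$.

**(A4)** $\log N/\log n\to\beta\in[1/3,1)$ and $N(\ell/n)^{1/3}\to\infty$.

Write $u=3\beta-1$. Let $u_c\approx1.860$ be the unique root in $(4/3,2)$ of
$$23u^3-240u^2+384u-32,\tag{3}$$
and let $\beta_c=(1+u_c)/3\approx0.953$. Define $\kappa(\beta)$ and $\xi(\beta)$ as follows.

| Range | $\kappa(\beta)$ | $\xi(\beta)$ |
|---|---|---|
| $1/3\le\beta\le2/3$ | $1$ | $1$ |
| $2/3<\beta\le\beta_c$ | $(u+2)/(3u^{1/3})$ | $u^{-1/3}$ |
| $\beta_c<\beta<1$ | $(2-u/2)^{2/3}$ | $2(2-u/2)^{-1/3}$ |

In a partition with $m$ bins, call a bin *short* if its width is at most $1/(m\ell)$.

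**Theorem 3.** *Under (A1), (A2) and (A4) the following hold almost surely.*

*(a) The shortest predictive length satisfies*
$$\min_{1\le m\le N}R_2(m)=\{2^{-5/3}\kappa(\beta)J+o(1)\}\,n^{1/3}(\log n)^{2/3}.$$

*(b) If $J>0$ and $\beta\ne\beta_c$, every minimizer $\hat m$ satisfies*
$$\hat m\sim\xi(\beta)\,J\Big(\frac n{4\log n}\Big)^{1/3}.$$
*The proportion of short bins in $\Pi_{\hat m}$ tends to $0$ if $\beta<\beta_c$, and to $1/2$ if $\beta>\beta_c$.*

*(c) If $1/3\le\gamma<\beta$, then*
$$\min_{1\le m\le n^\gamma}R_1(m)\sim-\tfrac12(\beta-\gamma)\,n^\gamma\log n,$$
*and every minimizer is asymptotic to $n^\gamma$.*

For equal widths the constant corresponding to (a) is $2^{-5/3}(\int f'^2/f)^{1/3}$; see [17]. By Jensen's inequality, variable widths improve on it when $\beta\le2/3$, strictly unless $f'^2/f$ is constant. For $\beta>2/3$ we have $\kappa(\beta)>1$, so recording the data more precisely increases the excess length. Part (c) shows that the two-part criterion runs to the upper end of the range searched. We therefore base the test on the predictive length.

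## 3. Testing for Homogeneity

Fix $k\ge2$. Let $X_i^{n_i}=(X_{i1},\dots,X_{in_i})$, $i=1,\dots,k$, be independent samples recorded to the same precision $1/N$. Let $X^n$ be the pooled sample, and suppose that $n_i/n\to\pi_i>0$. For any sample let $\mathcal C$ denote its shortest predictive length, the minimum of $-\log\tilde f(\cdot\,;\Pi_m)+L_2(\Pi_m)$ over $1\le m\le N$. Homogeneity is rejected when
$$T_n=\sum_{i=1}^k\mathcal C(X_i^{n_i})-\mathcal C(X^n)\le0.$$
This compares the lengths (36) and (40) of [8]. The joint parameter code (39) of that paper changes $T_n$ by $O(\log n)$ and leaves the next theorem unchanged.

To cover local alternatives, let the density $f_{i,n}$ of the $i$th sample depend on $n$. Put
$$\bar f_n=\sum_i\frac{n_i}nf_{i,n},\qquad \Delta_n=\sum_i\frac{n_i}n\int f_{i,n}\log\frac{f_{i,n}}{\bar f_n}.$$

**Theorem 4.** *Assume (A4). Let the densities $f_{i,n}$ and $f_i$ satisfy (A1), with common constants, and (A2), and let $f_{i,n}'\to f_i'$ in $L^2$. Then*
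$$T_n=-n\Delta_n+\tau a_n+o(n\Delta_n+a_n)\quad\text{a.s.},$$
*where*
$$\tau=2^{-5/3}\kappa(\beta)\Big\{\sum_i\pi_i^{1/3}J(f_i)-J\Big(\sum_i\pi_if_i\Big)\Big\}.$$
*If all the $f_i$ equal one non-uniform density $f$, then $\tau=2^{-5/3}\kappa(\beta)J(f)(\sum_i\pi_i^{1/3}-1)>0$. In that case, almost surely for all large $n$:*

*(a) homogeneity is accepted if $\limsup(n/\log n)^{2/3}\Delta_n<\tau$, and in particular if it is true;*

*(b) homogeneity is rejected if $\liminf(n/\log n)^{2/3}\Delta_n>\tau$.*

The threshold is a property of this test. It is not the minimax boundary, since kernel tests detect squared $L^2$ distances of order $n^{-4/5}$ at this smoothness [6]. Other tests built from codes or bets, with a level fixed by construction, are given in [14, 10].

The last result, stated in probability, includes the uniform density and coarse or fixed precision.

**Theorem 5.** *Suppose that all samples come from one fixed density satisfying (A1) and (A2), and that $N\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Then $\Pr(T_n\le0)\to0$.*

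## 4. Proofs of the Theorems

With Theorem 4 in mind, we let $f$ depend on $n$. We require that (A1) holds with fixed constants and that $f'$ converges in $L^2$; then $J$ and $D$ refer to the limiting density.

Fix any $A>1$. We prove Theorems 1–3 outside events of probability $O(n^{-A})$, with nonrandom bounds on all remainders. The almost sure statements then follow from the Borel–Cantelli lemma. Constants $c,C>0$ may depend on $A$ and change from line to line, and $n$ is always large.

As in [8], we use Poissonization: the probability of an event about the counts is at most $e\sqrt n$ times its probability under a Poisson process of intensity $nf$.

For an interval $I$ containing $\nu(I)$ observations put
$$P(I)=\int_If,\qquad Z(I)=\nu(I)-nP(I),\qquad g(I)=\nu(I)\log\frac{\nu(I)}{nP(I)}-Z(I)\ge0.$$
Let $f_\Pi$ be obtained by averaging $f$ over each bin of $\Pi$, and define
$$K(\Pi)=\int f\log\frac f{f_\Pi},\qquad S(\Pi)=\sum_{i=1}^n\log\frac{f(X_i)}{f_\Pi(X_i)},\qquad G(\Pi)=\sum_{j=1}^mg(I_j),$$
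$$W(\Pi)=\sum_{j=1}^m\log\frac1{mr_j},\qquad V(\Pi)=\sum_{j=1}^{m-1}\Big(\log\frac{r_j}{r_{j+1}}\Big)_+.$$
Refining $\Pi$ cannot increase $K$ or decrease $G$.

**Lemma 1.** *Outside an event of probability $O(n^{-A})$, all intervals satisfy*
$$|Z(I)|\le C\big(\sqrt{n|I|\ell}+\ell\big).\tag{4}$$
*When (4) holds, we have*
$$g(I)=\frac{Z(I)^2}{2nP(I)}+O(1)=O(\ell)\quad\text{for }|I|\ge\frac{\ell^3}{2n},\tag{5}$$
*and every lattice partition with $m$ bins satisfies*
$$-L_1(\Pi)+\log f^n(X^n)=S(\Pi)-G(\Pi)+O(m),\tag{6}$$
$$-\log\tilde f(X^n;\Pi)+L_1(\Pi)=\frac{m-1}2\log\frac nm+\frac12W(\Pi)+O(m).\tag{7}$$

*Proof.* Bernstein's inequality and a union bound give (4) for intervals with end points in $n^{-1}\mathbb Z$. Approximating any other interval from inside and outside by such intervals gives (4) in general.

For $|I|\ge\ell^3/(2n)$ we obtain $Z(I)/(nP(I))=O(1/\ell)$. Taylor's formula now gives (5), with remainder $O(|Z(I)|^3/(nP(I))^2)=O(1)$.

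Since $\nu_j\asymp nr_j$, we have $L_1(\Pi)=\sum_j\nu_j\log\{\nu_j/(nr_j)\}+O(m)$, which is (6). Stirling's formula gives
$$\log\binom{n+m-1}{m-1}=(m-1)\log\frac nm+O(m),$$
$$\log\frac{n!}{\prod_j\nu_j!}=-\sum_j\nu_j\log\frac{\nu_j}n+\frac12\log n-\frac12\sum_j\log\nu_j+O(m).$$
Together with $\sum_j\log\nu_j=m\log(n/m)-W(\Pi)+O(m)$, these yield (7). ◁

The next two lemmas bound from above and below what the search can gain from noise. Discretizing intervals according to their scale is a standard device of multiscale inference [2, 16]. Here each break point is rounded at the scale of the smaller adjacent bin.

**Lemma 2.** *Let $x\ge0$. Outside an event of probability at most $e^{-x}$, the bound (4) implies that every lattice partition satisfies*
$$G(\Pi)\le V(\Pi)+Cm\log\ell+x.$$

*Proof.* Define integers $d_j$ by $2^{-d_j-1}<r_j\le2^{-d_j}$. Each has at most $2\ell$ possible values. Round the break point between $I_j$ and $I_{j+1}$ down to a multiple of $\ell^{-2}2^{-\max(d_j,d_{j+1})}$. The end points of $I_j$ move by at most $2r_j/\ell^2$, so we obtain a partition $\Pi'$ with bins $I_j'$. By (4) and $nr_j\ge\ell^3$,
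$$P(I_j')=\{1+O(\ell^{-2})\}P(I_j),\qquad |Z(I_j')-Z(I_j)|\le C\sqrt{nr_j/\ell}.$$
Hence (5) gives $G(\Pi)=G(\Pi')+O(m)$ and $G(\Pi')=O(m\ell)$.

Fix $d=(d_1,\dots,d_m)$. Given the left end point of $I_j'$, for $j<m$, its right end point lies within distance $2^{1-d_j}$. It therefore has at most $3\ell^22^{(d_{j+1}-d_j)_+}$ possible positions. So $d$ gives rise to at most $(3\ell^2)^me^{v(d)}$ rounded partitions, where
$$v(d)=\log2\sum_{j<m}(d_{j+1}-d_j)_+\le V(\Pi)+m\log2.$$

For a fixed partition $\Pi'$ with $m$ bins, $G(\Pi')$ is $n$ times the Kullback–Leibler divergence of the empirical bin frequencies from the true ones. Theorem I.3 of Agrawal [1] states that
$$\mathbb E\,e^{\theta G(\Pi')}\le(1-\theta)^{-(m-1)},\qquad0\le\theta<1.$$
Take $\theta=1-1/\ell$. By Markov's inequality, the probability that $\theta G(\Pi')>v(d)+5m\log\ell+x$ for some $m$, $d$ and $\Pi'$ is at most
$$\sum_{m\ge1}(2\ell)^m(3\ell^2)^m\ell^m\ell^{-5m}e^{-x}\le e^{-x}.$$
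Finally, $(1-\theta)G(\Pi')=O(m)$. ◁

We take $x=A\ell$ unless stated otherwise.

**Lemma 3.** *Outside an event of probability $O(n^{-A})$, for every $H\ge1$, each run of $H$ consecutive cells contains a cell $I$ with $g(I)\ge\log H-3\log\ell$.*

*Proof.* We may assume that $y=\log H-3\log\ell$ lies in $(0,\ell]$. Under Poissonization the cell counts are independent. Consider a count with mean $\lambda\ge c_1\ell^3$, and put $h(t)=t\log(t/\lambda)-t+\lambda$.

There is $t_0\in[\lambda,\lambda+2\sqrt{\lambda\ell}]$ with $h(t_0)=y$. On $[t_0,t_0+\sqrt{\lambda/\ell}]$ we have $0\le h'\le3\sqrt{\ell/\lambda}$, and so $y\le h\le y+3$. By Stirling's formula, each integer $t$ in this interval has probability at least $e^{-h(t)}/(e\sqrt t)$. Summing over these integers,
$$\Pr\{g(I)\ge y\}\ge ce^{-y}\ell^{-1/2}=c\ell^{5/2}/H.$$
A given run thus fails with probability at most $\exp(-c\ell^{5/2})$, and there are at most $n^2$ runs. ◁

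**Lemma 4.** *Outside an event of probability $O(n^{-A})$, every partition satisfies*
$$|S(\Pi)-nK(\Pi)|\le C\ell^{-1/3}\{nK(\Pi)+m\ell+a_n\}.$$

*Proof.* Let $\rho=1/\lceil n^{1/3}\rceil$. For an interval $B$, let $Z^*(B)$ be the supremum of $|Z(I)|$ over intervals $I\subset B$.

First let $B$ run over the regular partition of mesh $\rho$. Under Poissonization the variables $\min\{Z^*(B)^2/(n\rho),C\ell\}$ are independent, with means at most $16c_2$ by Doob's inequality. By Hoeffding's inequality their sum exceeds $(16c_2+1)/\rho$ with probability at most $\exp\{-c/(\rho\ell^2)\}$. Under (4) the truncation has no effect. Hence, outside an event of probability $O(n^{-A})$,
$$\sum_BZ^*(B)^2\le Cn.\tag{8}$$
With a larger $C$, (8) then holds for every family of disjoint intervals with lengths in $[\rho,2\rho]$. Indeed, each of them meets a bounded number of the regular intervals, and conversely.

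Put $v=\log(f/f_\Pi)$, so that $S-nK=\int v\,dZ$. By (A1),
$$K=\int f(v-1+e^{-v})\ge c\|v\|_2^2,$$
and $|v'|\le C|f'|$ inside each bin. If $B$ is an interval within one bin and $t$ lies in its closure, integration by parts gives
$$\Big|\int_Bv\,dZ\Big|\le\Big(|v(t)|+\int_B|v'|\Big)Z^*(B).\tag{9}$$

In every bin $v$ has a zero. Choosing $t$ there, a bin $B$ of width less than $\rho$ contributes at most $C\rho\sqrt{n\ell}\,\|f'\|_{L^2(B)}$, by (4). By the Cauchy–Schwarz inequality, all such bins together contribute at most $C\rho\sqrt{nm\ell}$.

Cut the other bins into pieces $B$ with lengths in $[\rho,2\rho]$, and let $t$ minimize $|v|$ on each piece. The bracket in (9) is at most $C\rho^{-1/2}(\|v\|_{L^2(B)}+\rho\|f'\|_{L^2(B)})$. By (8), these pieces contribute at most $C\sqrt{n/\rho}\,(\sqrt K+\rho)$. Altogether,
$$|S-nK|\le Cn^{1/6}(nK+m\ell+n^{1/3})^{1/2}.$$
The lemma follows because $n^{1/6}=\ell^{-1/3}a_n^{1/2}$. ◁

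The following deterministic lemma is a version of the classical cube-root rule for allocating bins; compare [4].

**Lemma 5.** *Let $\varepsilon>0$. The following hold when $n$ and $M$ are large enough.*

*(a) If at most $M$ of the bins of $\Pi$ cover $[0,1]$ apart from a set of length at most $1/\ell$, then $K(\Pi)\ge(D-\varepsilon)/M^2$.*

*(b) For integer $M$ there is a partition with $M$ bins, of widths at least $c_\varepsilon/M$, such that $K\le(D+\varepsilon)/M^2$ even after its break points are moved by $o(1/M)$, uniformly.*

*Proof.* Put $\psi=2\sqrt f$. Let $e(\phi,\Pi)$ be the $L^2$ distance from a function $\phi$ to the step functions on $\Pi$; this is a seminorm in $\phi$. Suppose that all widths are at most $h$. Then $f$ oscillates by $O(\sqrt h)$ on each bin. Since $f_\Pi$ minimizes $\int\{f\log(f/q)-f+q\}$ over positive step functions $q$, Taylor's formula and Poincaré's inequality give
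$$K(\Pi)=\{\tfrac12+O(\sqrt h)\}\,e(\psi,\Pi)^2,\qquad e(\phi,\Pi)\le h\|\phi'\|_2.\tag{10}$$

Given $\eta\in(0,1)$, choose a continuous piecewise linear $\phi$, independent of $n$, with $\|\psi'-\phi'\|_2\le\eta^2$ for large $n$. Then $J_\eta=\int|\phi'|^{2/3}$ satisfies $|J_\eta-J|\le\eta^{4/3}$. A bin of width $r$ on which $\phi$ has slope $\sigma$ contributes $(|\sigma|^{2/3}r)^3/12$ to $e(\phi,\Pi)^2$.

(a) Refine $\Pi$ to $\Pi'$ by adding the knots of $\phi$ and the multiples of $1/\lceil\eta M\rceil$. The covering bins split into at most $(1+2\eta)M$ pieces. By Hölder's inequality and (10),
$$e(\phi,\Pi')^2\ge\frac{(J_\eta-O(1/\ell))_+^3}{12(1+2\eta)^2M^2},\qquad e(\psi-\phi,\Pi')\le\frac\eta M.$$
Now use $K(\Pi)\ge K(\Pi')$ and (10), and take $\eta$ small.

(b) Place the break points at the $j/M$ quantiles of the density $w=(|\phi'|^{2/3}+\eta)/(J_\eta+\eta)$. After the displacement, all but boundedly many bins avoid the knots and have width $(1+o(1))/(Mw)$. All widths are at most $2(J_\eta+\eta)/(\eta M)$. Hence
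$$e(\phi,\Pi)^2=\frac{\int\phi'^2w^{-2}+o(1)}{12M^2}\le\frac{(J_\eta+\eta)^3+o(1)}{12M^2},\qquad e(\psi-\phi,\Pi)\le\frac{2\eta(J_\eta+\eta)}M.$$
Again use (10) and take $\eta$ small. ◁

When $J>0$, part (a) implies that every partition with $m\ge1$ bins satisfies
$$K(\Pi)\ge c/m^2.\tag{11}$$

**Lemma 6.** *A lattice partition with $m$ bins, $s$ of them short, satisfies*
$$V\le W+2m,\qquad V+W\le m\Lambda,\qquad0\le W\le s\Lambda+m\log\ell.\tag{12}$$
*Consequently $V\le\min(s,m/2)\Lambda+O(m\log\ell)$ and $V-W/2\le m\Lambda/4+3m/2$.*

*Proof.* Put $z_j=-\log(mr_j)\le\Lambda$, so that $W=\sum z_j$ and $V=\sum(z_{j+1}-z_j)_+$. The negative parts satisfy $\sum z_j^-\le\sum mr_j=m$. The first two inequalities follow by summing
$$(z_{j+1}-z_j)_+\le z_{j+1}^++z_j^-\qquad\text{and}\qquad(z_{j+1}-z_j)_+\le\Lambda-z_j.$$
Jensen's inequality gives $W\ge0$, and $z_j\le\log\ell$ for bins that are not short. This proves (12). For the consequences use $2V=(V-W)+(V+W)$ and $V-W/2=\frac34(V-W)+\frac14(V+W)$. ◁

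*Proof of Theorems 1 and 2.* Write $E=nm^{-2}+m\ell$. The weighted arithmetic–geometric mean inequality gives $a_n\le E$.

We first construct a competitor to $\Pi_m$. Let $M=\min(m,\lfloor M_m\rfloor+1)$. Then $m-M\le M-1$ and $F(M)\le F(M_m)+\ell$. Round the break points of the partition in Lemma 5(b) to the lattice. At $m-M$ of them, apply Lemma 3 to the next $H=\lceil N/(m\ell)\rceil$ cells, and replace the break point by both end points of the cell obtained.

All displacements are at most $(H+1)/N=o(1/m)$. We therefore obtain a lattice partition with exactly $m$ bins, for which
$$K\le(D+\varepsilon)/M^2,\qquad G\ge(m-M)(\Lambda-4\log\ell).$$
Since $\varepsilon$ is arbitrary, (6), Lemma 4 and the maximality of $\Pi_m$ give
$$R_1(m)\le F(M_m)+o(E).\tag{13}$$

From now on $K,S,G,V,W$ and $s$ refer to $\Pi_m$. By (5), $G=O(m\ell)$, so (6) and (13) give $S\le CE$. Lemma 4 then yields $nK=O(E)$ and $S=nK+o(E)$.

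Put $M'=\max(m-s,m/2)$. The short bins have total length at most $1/\ell$, so Lemmas 5(a), 2 and 6 give
$$nK\ge\frac{Dn}{M'^2}-o(E),\qquad G\le V+o(E)\le(m-M')\Lambda+o(E).$$
Thus $R_1(m)\ge F(M')-o(E)\ge F(M_m)-o(E)$. With (13) this proves (1). It also shows that each of these inequalities is an equality up to $o(E)$:
$$F(M')=F(M_m)+o(E),\qquad nK=\frac{Dn}{M'^2}+o(E),\qquad V=(m-M')\Lambda+o(E).\tag{14}$$

We next determine $W$. The first inequality of (12) gives $W\ge(m-M')\Lambda-o(E)$. The reverse bound follows from the third inequality if $s\le m/2$, and from the second, together with (14), if $s>m/2$.

It remains to replace $M'$ by $M_m$. If $32Dn\le m^3\Lambda$, then $F'\ge\Lambda/2$ on $[m/2,m]$, so
$$\Lambda|M'-M_m|\le2\{F(M')-F(M_m)\}=o(E).$$
Otherwise $F''\ge6Dn/m^4\ge\Lambda/(6m)$, so
$$\Lambda^2(M'-M_m)^2\le12m\Lambda\{F(M')-F(M_m)\}=o(E^2).$$
In both cases $W=(m-M_m)\Lambda+o(E)$. Now (7) and (1) prove (2).

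Suppose in addition that $J>0$ and $m^3\ell=O(n)$, so that $E=O(n/m^2)$. Then $F''\ge6Dn/m^4$ and (14) give $M'=M_m+o(m)$. For fixed $\eta\in(0,1)$, the inequality $m-s\le(1-\eta)M'$ would, by Lemma 5(a), contradict the second relation in (14). Hence
$$s=m-M_m+o(m).\tag{15}$$

Finally consider Theorem 1. If $m^3\ell\ge2Dn$, then $E=O(m\ell)$ and it follows from Theorem 2. Otherwise $M_m=m$, so (15) and (12) give $W=o(m\ell)$, and it follows from (7). ◁

**Remark.** Assume (A4) and take $m=\lfloor n^{1/3}\rfloor$. The proof gives $V=m\Lambda/2+o(m\ell)$, while the argument of Lemma 6 gives $2V\le m\max_jz_j+2m$. So the narrowest bin of $\Pi_m$ has width $n^{-\beta+o(1)}$. Whenever the conditions of [8] cover this $m$, they require widths at least $b_1m^{-\alpha_1}$ with $\alpha_1<2$. They therefore fail almost surely for $\beta\ge2/3$.

*Proof of Theorem 3.* For $2\le m\le N$ we have $m/4\le(m-1)/2$. So (6), (7) and Lemmas 2 and 6 give
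$$\begin{aligned}R_2(m)&\ge S(\Pi_m)+\frac{m-1}2\log\frac nm-\frac m4\Lambda-Cm\log\ell-x\\&\ge S(\Pi_m)+\frac m4\log\frac nN-Cm\log\ell-x.\end{aligned}\tag{16}$$
Also $R_2(1)\ge S(\Pi_1)$. By Lemma 4 and (A4), for all $1\le m\le N$,
$$R_2(m)\ge\tfrac12nK(\Pi_m)+\tfrac15(1-\beta)m\ell-o(a_n).\tag{17}$$

If $J=0$, apply (2) at $m=\lceil\eta(n/\ell)^{1/3}\rceil$ to obtain $\min R_2\le(\eta/3+o(1))a_n$. Since $\eta>0$ is arbitrary, this and (17) prove (a).

Let $J>0$ and $\mu_n=J(n/(4\ell))^{1/3}$, so that $\mu_n\ell/2=2^{-5/3}Ja_n$. By (2), $\min R_2\le Ca_n$. Then (17) and (11) confine $\hat m/\mu_n$ to a compact subset of $(0,\infty)$. Uniformly for $t=m/\mu_n$ in such a set, (2) reads
$$\frac{R_2(m)}{\mu_n\ell/2}=b(t)+o(1),\qquad b(t)=\frac{y^{-2}+2t-u(t-y)}3,\qquad y=\operatorname{median}\{t/2,u^{-1/3},t\}.$$
Here $u^{-1/3}=\infty$ if $u=0$. The continuous function $b$ has three pieces.

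1. For $t\le u^{-1/3}$, $b(t)=(t^{-2}+2t)/3$. If $u\le1$, the minimum on this piece is $1$, at $t=1$. If $u>1$, it is $(u+2)/(3u^{1/3})$, at $t=u^{-1/3}$.
2. For $u^{-1/3}\le t\le2u^{-1/3}$, $b$ increases with slope $(2-u)/3$.
3. For $t=2y\ge2u^{-1/3}$, $b(t)=\{y^{-2}+(4-u)y\}/3$. This increases if $u\le4/3$. If $u>4/3$, its minimum is $(2-u/2)^{2/3}$, at $y=(2-u/2)^{-1/3}$.

For $u>4/3$, the third minimum is below the first exactly when $27u(4-u)^2-4(u+2)^3<0$. The left side is the cubic (3). It decreases strictly on $[4/3,2]$, is positive at $4/3$, and equals $-40$ at $2$.

Hence $\min b=\kappa(\beta)$, and for $\beta\ne\beta_c$ the unique minimizer is $\xi(\beta)$. It lies in the first piece if $\beta<\beta_c$ and in the third if $\beta>\beta_c$. With (15), this proves (a) and (b).

For (c), equation (6) and Lemmas 2, 4 and 6 give, uniformly in $1\le m\le n^\gamma$,
$$R_1(m)\ge-\frac m2\log\frac Nm-o(n^\gamma\ell).$$
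At $m=\lfloor n^\gamma\rfloor$ we have $M_m=m/2$ and $n/m^2=o(m\ell)$, so (1) shows that this bound is attained. Since
$$m\log(N/m)=m(\beta-\gamma)\ell+o(n^\gamma\ell)$$
uniformly in this range, both assertions follow. ◁

*Proof of Theorem 4.* Theorem 3(a), as proved for varying densities, applies to each sample.

The pooled observations are not identically distributed, so they need a further step. Draw $n$ independent labels with probabilities $n_i/n$, and for each label $i$ draw an observation from $f_{i,n}$. These observations form a random sample from $\bar f_n$. The label counts equal $(n_1,\dots,n_k)$ with probability at least $(n+1)^{-k}$, since this is their most probable value. Given that event, the unordered observations have the law of the pooled sample. The exponent $A$ is arbitrary, so Theorem 3(a) also holds for the pooled sample, with density $\bar f_n$.

Subtracting the expansions gives
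$$T_n=-U_n+(\tau+o(1))a_n,\qquad U_n=\sum_{i,j}\log\frac{f_{i,n}(X_{ij})}{\bar f_n(X_{ij})}.$$
The summands of $U_n$ are independent and bounded. Also $\mathbb EU_n=n\Delta_n$, and (A1) gives $\operatorname{Var}U_n\le Cn\Delta_n$, as in the proof of Lemma 4. By Bernstein's inequality and the Borel–Cantelli lemma,
$$|U_n-n\Delta_n|=O\big(\sqrt{n\Delta_n\ell}+\ell\big)=o(n\Delta_n+a_n)\quad\text{a.s.}$$
This proves the expansion. Parts (a) and (b) follow because $n/a_n=(n/\ell)^{2/3}$. ◁

*Proof of Theorem 5.* First let $f$ be uniform, so that $S=0$. Apply (16) with $x=\varepsilon\ell/4$ to each of the $k$ samples and to the pooled sample. With probability tending to one, $R_2(m)\ge c\ell$ for all $m\ge2$. In contrast, $R_2(1)$ is the constant $L_2(\Pi_1)$. All $k+1$ histograms then have one bin, and $T_n=(k-1)L_2(\Pi_1)>0$.

Now let $f$ be non-uniform. Passing to subsequences, we may assume that either (A4) holds or $N^3\ell=O(n)$. Theorem 4 settles the first case. In the second we may also assume that $N\to\infty$ or that $N$ is constant.

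Let $\Pi_N$ be the partition into all $N$ cells, and put
$$f_N=f_{\Pi_N},\qquad K_0(\Pi)=\int f_N\log\frac{f_N}{f_\Pi}=K(\Pi)-K(\Pi_N),\qquad p=\frac12\log\frac nN\asymp\ell.$$
With the minimum taken over all lattice partitions, define
$$Q(t)=\min_\Pi\{tK_0(\Pi)+p(m-1)\}\le pN.$$

Consider any one of the $k+1$ samples, of size $n'\asymp n$. Its Pearson statistic $\chi^2$ on the $N$ cells has mean $N-1$. For every lattice partition, $G(\Pi)\le G(\Pi_N)\le\chi^2$. By the Cauchy–Schwarz inequality,
$$|S(\Pi)-S(\Pi_N)-n'K_0(\Pi)|\le C\sqrt{n'K_0(\Pi)\chi^2}\le C\ell^{-1/2}n'K_0(\Pi)+C\ell^{1/2}\chi^2.$$
Since $0\le W\le m\Lambda\le N$, (7) shows that the predictive length of $\Pi$ is $-L_1(\Pi)+p(m-1)+O(N)$. Up to $O(N)$, therefore, $\mathcal C$ is the minimum of $-L_1(\Pi)+p(m-1)$ over all lattice partitions. By (6),
$$\mathcal C+\sum_X\log f_N(X)=Q(n')+O_P(N\sqrt\ell),$$
where the sum runs over the sample. These sums cancel in $T_n$.

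Let $\Gamma_i$, with $m_i$ bins, attain $Q(n_i)$. Then $Q(n)\le\sum_i(n_i/n)\{nK_0(\Gamma_i)+p(m_i-1)\}$, and so
$$T_n\ge p\sum_i\Big(1-\frac{n_i}n\Big)(m_i-1)-O_P(N\sqrt\ell).\tag{18}$$

By (10) and $N^3\ell=O(n)$, we have $K(\Gamma_i)\le K(\Pi_N)+pN/n_i=O(N^{-2})$. Hence $m_i\ge cN$ by (11). If $N\to\infty$, (18) therefore gives $\Pr(T_n\le0)\to0$.

If $N$ is constant and $f_N$ is not uniform, then $m_i\ge2$ for large $n$, and (18) again suffices. If $N$ is constant and $f_N$ is uniform, the recorded data have the same law as under the uniform density, which was treated first. ◁
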